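# Exact Node Localization and Graph Reconstruction from One Laplacian Eigenpair of a Random Regular Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian eigenvectors are standard positional encodings, but little is known about how finely they resolve a sparse graph. We prove that on a random $r$-regular graph, for every fixed $r\ge3$ and $m\ge1$, the entries of the first $m$ nontrivial eigenvectors obey a joint Gaussian local limit theorem at every scale $n^{-C}$. The only vertex tuples excluded are those tied together by the eigenvalue equation. It follows that the Laplacian-energy code with resolution $\eta$ is injective with limiting probability $e^{-\tau}$, where $\tau=\lim\frac{n^2}{2}\big(\frac{\eta}{2\pi}\log\frac1\eta\big)^m$. With high probability, the Fiedler vector has no zero entry, no repeated entry, and no integer linear relation of bounded length among its entries. Its squared entries and its eigenvalue, each stored with $O(\log n)$ bits, determine the entire graph. No anchors, surrogate models or unproved hypotheses are used.

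## I. Introduction

Graph Transformers and many graph neural networks receive a few low-frequency Laplacian eigenvectors as node coordinates [3], [4]. These coordinates are meant to separate nodes that message passing treats alike. Regular graphs are the basic test, since without extra input all their nodes receive the same representation.

Yan et al. [1], [2] measure such a code by how well it localizes a node. On random regular graphs, they obtain vanishing average error after replacing the eigenvectors by a Gaussian field. For the actual eigenvectors, their conclusion depends on an assumed collision bound, which they leave open.

However, Gaussian approximation in the usual sense cannot settle the matter. One eigenvector separates all pairs of nodes only at resolutions near $n^{-2}$. Convergence in distribution says nothing at that scale, and it does not even exclude that every value is repeated. The tools used for dense matrices do not transfer directly, because each row of the adjacency matrix has only $r$ nonzero entries.

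**Motivation.** We therefore ask: *do finitely many actual Laplacian eigenvectors give every node of a sparse random graph its own code, and at what precision?*

We show that one eigenvector is enough, and we find the exact threshold. With a constant factor more bits and the eigenvalue, the same code identifies every edge.

**Contributions.**

1. We prove a local limit theorem for low-frequency eigenvectors of random regular graphs at all polynomial scales (Theorem 1).
2. We find the limiting probability that the Laplacian-energy code localizes every node (Theorem 2). For fixed spectral dimension, this work also makes the conditional achievability result of [1] unconditional (Corollary 1).
3. We show that the eigenvector entries satisfy no short integer relation (Theorem 3). Hence the Fiedler energies and eigenvalue determine the graph (Corollary 2).

## II. Literature Review

### A. Spectral and Distance Encodings

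Laplacian coordinates and their sign-invariant variants are widely used in graph learning [3], [4]. Müller and Morris [5] single out two properties that matter for expressivity: an encoding should identify nodes, and it should identify adjacency. For distance encodings, Mathieu and Zhou [6] show that $\log^2 n$ random anchors identify all nodes of a random regular graph.

### B. Eigenvectors of Random Regular Graphs

Backhausz and Szegedy [7] show that almost eigenvectors are weakly close to Gaussian waves of some variance in $[0,1]$. Local laws and delocalization are due to Bauerschmidt, Huang and Yau [8] and to Huang and Yau [9]; see also [10]. Huang, McKenzie and Yau [11] prove edge universality. He, Huang and Yau [12] prove that edge eigenvectors converge in distribution to independent Gaussian waves of variance one.

### C. Zero and Repeated Entries

Dekel, Lee and Linial [13] began the study of nodal domains of random graphs, where zero entries are a basic obstacle. Zero entries were excluded for dense Erdős–Rényi graphs by Nguyen, Tao and Vu [14], and for sparser ones of growing degree by Lopatto and Luh [15]. For random regular digraphs of large degree $d$, Litvak et al. [16] bound the level sets of eigenvectors by $O(n\log^2d/\log n)$. We know of no earlier result excluding zero or repeated entries in the Fiedler vector of a random regular graph of fixed degree.

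### D. Relation to Closest Prior Work

The localization problem and the energy code come from [1], [2]. The closest probabilistic result is [12]. Our low-frequency estimate, Proposition 1, is a quantitative version of its argument and uses the local resampling of [8], [9]. Expanding the effect of switchings around the tree Green function follows [11]. Bounding a characteristic function by repeated Cauchy–Schwarz, with the remainder treated as a perturbation, follows Berkowitz [17] and Sah and Sawhney [18].

The new ingredient is a chain of switchings, possibly much longer than the diameter. Its mixed difference can be computed at any polynomial scale, although the local law is accurate only to a small power of $n$.

## III. Problem Formulation

Fix $r\ge3$ and $m\ge1$, and put $q=r-1$ and $\lambda=2\sqrt q$. Let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph on $V=[n]$, where $n\to\infty$ with $rn$ even. Its adjacency matrix $A$ has eigenvalues $r=\mu_0\ge\mu_1\ge\cdots$.

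Let $x_0,x_1,\ldots$ be corresponding orthogonal eigenvectors with $\|x_k\|^2=n$, each multiplied by an independent uniform sign. They are also the eigenvectors of the normalized Laplacian $I-A/r$, and $x_1$ is the Fiedler vector.

For $0<\eta<e^{-1}$, the energy code of [1] is
$$Z_{m,\eta}(v)=\big(\lfloor x_1(v)^2/\eta\rfloor,\ldots,\lfloor x_m(v)^2/\eta\rfloor\big).$$
The hybrid code $F^{(m,\eta)}_{G,\mathcal A}$ appends the distances from $v$ to a list of anchors $\mathcal A$. The best error probability for recovering a uniform node from a code $F$ is $\operatorname{Err}^*(F)=1-|\operatorname{Im}F|/n$. Localization is *exact* when $F$ is injective.

For a tuple $\mathbf v=(v_1,\ldots,v_p)$ of distinct vertices, write $\mathbf x(\mathbf v)=(x_k(v_i))_{k\le m,\,i\le p}\in(\mathbb R^p)^m$. Let $\gamma$ be standard Gaussian measure and $|B|$ the volume of $B$. Some tuples must be excluded, since $\mu_k\to\lambda$ and so the entries at a vertex and its neighbors nearly satisfy a fixed linear equation.

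**Definition 1.** A vector $f\in\mathbb R^V$ is a *relation* if $f=(\lambda-A)g$ for some $g$ with $|\operatorname{supp}g|<|\operatorname{supp}f|$. A tuple is *free* if it supports no relation. It is *separated* if its pairwise distances exceed $\log\log n$.

## IV. Theoretical Analysis

We state the local limit theorem first and then the results on nodes and edges. The proofs are in Appendix A.

### A. A Local Limit Theorem at All Polynomial Scales

**Theorem 1 (Local limit theorem).** There are events $\mathcal E=\mathcal E_n$, invariant under relabeling and with $\mathbb P(\mathcal E)\to1$, that have the following property. For all fixed $p\ge1$ and $C\ge1$ there is $c>0$ such that
$$\mathbb P\big(\mathcal E,\ \mathbf v\text{ is free},\ \mathbf x(\mathbf v)\in B\big)=\mathbb P(\mathcal E)\,\gamma(B)+O(n^{-c}|B|),$$
uniformly over $p$-tuples $\mathbf v$ of distinct vertices and boxes $B\subset\mathbb R^{pm}$ with all sides at least $n^{-C}$. The same holds with "separated" in place of "free".

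On $\mathcal E$, every tuple of at most three vertices is free (Lemma 6). The theorem therefore covers all pairs, including adjacent vertices and vertices on short cycles.

### B. The Threshold for Exact Localization

**Theorem 2 (Exact localization).** Suppose that
$$\frac{n^2}{2}\Big(\frac{\eta_n}{2\pi}\log\frac1{\eta_n}\Big)^m\to\tau\in[0,\infty].$$
Then $\mathbb P(Z_{m,\eta_n}\text{ is injective})\to e^{-\tau}$. If $0<\tau<\infty$, the number of colliding pairs converges in distribution to a Poisson variable of mean $\tau$.

In particular, the Fiedler energy alone localizes every node with high probability if and only if $\eta_n=o(1/(n^2\log n))$.

**Corollary 1 (Unconditional achievability).**

(a) If $n\eta_n^m\to0$, then $\operatorname{Err}^*(F^{(m,\eta_n)}_{G,\mathcal A})\to0$ in probability for every anchor list, including the empty one. If $n\eta_n^m\to\infty$, then $\operatorname{Err}^*(Z_{m,\eta_n})\to1$.

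(b) Let $\eta_n\ge n^{-C}$. With high probability, the fraction of pairs $u\ne v$ with $|x_k(u)^2-x_k(v)^2|\le3\eta_n$ for all $k\le m$ is at most $(\eta_n\log(e/\eta_n))^m\log n$.

For fixed $m$, part (b) gives the anchor-free case of Assumption 1 of [1]. The budget condition in Corollary 1 of [1] forces $n\eta_n^m\to0$. Thus part (a) proves that corollary for fixed $m$ without the assumption.

### C. Linear Relations and Graph Reconstruction

**Theorem 3 (No short linear relations).** Fix $p\ge1$, $\varepsilon>0$ and a finite set $\Sigma\subset\mathbb R$. With high probability,
$$|\langle f,x_k\rangle|\ge n^{-p-\varepsilon}$$
for all $1\le k\le m$ and all nonzero $f\in\mathbb R^V$ with at most $p$ nonzero entries, each in $\Sigma$.

Taking $p=1,2$ shows that the numbers $|x_k(v)|$, $v\in V$, are nonzero and distinct. In particular, the weak and strong nodal domains of $x_k$ coincide.

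**Corollary 2 (Reconstruction).** Let $\eta=n^{-2r-2}$. There is an algorithm that, with high probability, recovers $G$ from $(Z_{1,\eta}(v))_{v\in V}$ and $\lfloor\mu_1/\eta\rfloor$ in $O(n^{r+1})$ arithmetic operations.

This code uses $(2r+2+o(1))\log_2n$ bits per node. There are $n^{(r/2-o(1))n}$ labeled $r$-regular graphs, so the length is optimal up to a constant factor.

### D. The Mechanism

A switching exchanges the endpoints of two edges. At distance $\ell$ from $v$, it changes $x_k(v)$ by about $\theta=q^{-\ell/2}$. The local law determines this change only while $\theta$ exceeds a small negative power of $n$.

We place $J$ switchings along a path from $v$, at spacing $\ell$. Their $J$-fold mixed difference has order $\theta^J$, and its leading term is a product of $J$ factors that the local law does determine. For large fixed $J$, the scale $\theta^J$ reaches any $n^{-C}$. Using $n^\delta$ such chains makes the characteristic function superpolynomially small at the corresponding frequencies. Fourier inversion then gives Theorem 1.

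## V. Conclusions and Limitations

### A. Discussions

On free tuples, the low-frequency eigenvectors of a random regular graph behave like independent Gaussians at every polynomial resolution. This justifies the Gaussian model of [1] in fixed dimension. It also separates average localization, which needs $(1+o(1))\log_2n$ bits per node, from exact localization, which needs $(2+o(1))\log_2n$ bits with this code.

### B. Limitations

The dimension $m$ is fixed, and the eigenvalues lie at the spectral edge. We do not prove Assumption 1 of [1] for growing $m$ or with conditioning on anchor distances. The results are asymptotic, and the exponent $c$ is small. They concern the information in the code and make no claim about what a trained network extracts.

### C. Future Extensions

The proof needs eigenvalue gaps that are polynomially larger than $1/n$, so bulk eigenvectors require another idea. It also remains to find the optimal precision for reconstruction and to treat sparse graphs with varying degrees.

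## Appendix A. Theoretical Derivations

Part A collects spectral estimates, and Part B sets up the switchings. Parts C and D bound the characteristic function at low and high frequencies. Parts E–G prove the results of Section IV.

### A. Conventions and Spectral Estimates

Constants may depend on all fixed parameters. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. A *radius* is a number $L=c\log_qn$ with constant $0<c\le c_0$, where $c_0\le10^{-3}$ is small enough for the local law below. We omit integer parts and put $\iota=n^{-0.9}$.

A *pattern* is a finite simple graph $\Gamma$ with degrees at most $r$ and at most one cycle per component. Its *completion* $\widehat\Gamma$ is the $r$-regular graph obtained by hanging infinite trees from its vertices. A *map* $\varphi:\Gamma\to G$ is a locally injective homomorphism. It extends to $\widehat\Gamma$, uniquely up to automorphisms fixing $\Gamma$. The map is *$L$-isolated* if this extension is injective on the vertices within distance $L$ of $\Gamma$. We then identify $\Gamma$ with its image.

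Let $N_t(u,v)$ count nonbacktracking walks of length $t$ from $u$ to $v$. In a completion, $N_t\le2$. On the $r$-regular tree,
$$(z-A)^{-1}_{uv}=\frac{\zeta^{d(u,v)+1}}{1-\zeta^2},\qquad q\zeta^2-z\zeta+1=0,\quad|\zeta|\le q^{-1/2}.$$
Summing over lifts, the resolvent of a completion is $\sum_tN_t\zeta^{t+1}/(1-\zeta^2)$. At $z=\lambda$ this becomes
$$P(u,v)=g_0\sum_{t\ge0}q^{-t/2}N_t(u,v),\qquad g_0=\frac{\sqrt q}{q-1}.\tag{1}$$
Thus $(\lambda-A)P=I$ and $P(u,v)=O(q^{-d(u,v)/2})$.

We use two results from random matrix theory.

**Local law** ([9, Proposition 2.1 and Theorem 4.2], in the form of [10, Proposition 3.2, Theorem 3.6, and Claim 3.8 with its proof]). *Let $L$ be a radius. With probability $1-O(q^{4L}/n)$, every ball of radius $L$ has at most one cycle and at most $q^{4L}$ of these balls have a cycle. On this event, outside a set of negligible probability, the following hold for some constant $\beta_0>0$.*

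- *Every $x_k$ satisfies $\|x_k\|_\infty=O((\log n)^{150})$.*
- *For all $u,v$ and all $|z|\le r+1$ with $\operatorname{Im}z\ge\iota$, the entry $(z-A)^{-1}_{uv}$ is within $O(n^{-\beta_0})$ of the same entry for the completion of the radius-$L/100$ neighborhood of $\{u,v\}$.*

**Edge universality** ([11]; see also [12, Theorem 1.1]). *The vector $(n^{2/3}(\mu_k-\lambda))_{1\le k\le m+1}$ converges in law to a positive constant times the largest $m+1$ points of the Airy$_1$ process.* These points are almost surely distinct and nonzero.

Let $\mathcal T_L$ be the event that every ball of radius $L$ has at most one cycle and that, for each $t\le2L+1$, there are at most $q^{5t/4}\log n$ cycles of length $t$. The configuration model [19] gives $O(q^t)$ for the expected number of these cycles. By Markov's inequality, for any two radii $L,L'$ there is $c>0$ with
$$\mathbb P(\mathcal T_L)\to1,\qquad\mathbb P(\mathcal T_L\,\triangle\,\mathcal T_{L'})\le n^{-c}.\tag{2}$$
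On $\mathcal T_L$, at most $q^{3.5L}n^{o(1)}\le q^{4L}$ balls of radius $L$ contain a cycle.

Call $G\in\mathcal T_L$ *$L$-good* if the two conclusions of the local law hold. Then $\|x_k\|_\infty=n^{o(1)}$, and $(z-A)^{-1}_{uu}=O(1)$ for $z=E+\mathrm i\iota$ with $|E|\le r$. If also $|E-\lambda|\le n^{-1/2}$, then $\zeta=q^{-1/2}+O(n^{-1/4})$. Walks longer than $L/100$ contribute $O(q^{-L/200})$. Hence there is $\beta=\beta(L)\in(0,0.01)$ such that, for every $L$-isolated map of a pattern $\Gamma$,
$$(E+\mathrm i\iota-A)^{-1}_{uv}=P(u,v)+O(n^{-\beta}),\qquad u,v\in\Gamma.\tag{3}$$

Define
$$\operatorname{gap}(G)=\min_{1\le k\le m}\min\{\mu_k-\mu_{k+1},\ n^{-0.6}-|\mu_k-\lambda|\}.$$
By the pigeonhole principle, there is $\varrho\in[n^{-0.7},2n^{-0.7}]$ with
$$\mathbb P\big(|\operatorname{gap}(G)-\varrho|\le2n^{-0.85}\big)=O(n^{-0.15}).\tag{4}$$
Fix $L_*$ so that $45L_*$ is a radius, and set
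$$\mathcal E=\{G\text{ is }L_*\text{-good and }\operatorname{gap}(G)\ge\varrho\}.$$
The two quoted results give $\mathbb P(\mathcal E)\to1$.

**Lemma 1 (Spectral stability).**

(i) Let $G,G'$ each be good for some radius, and let them differ in at most $n^{0.01}$ edges. Then $|\mu_k-\mu'_k|\le\iota$ for $k\le m+1$, so their gaps differ by at most $2\iota$. If $\operatorname{gap}(G)\ge n^{-0.75}$, then $|\langle x_k,x_k'\rangle|/n=1-O(n^{-0.06})$ for $1\le k\le m$.

(ii) Let $G$ be $L$-good with $\operatorname{gap}(G)\ge n^{-0.75}$, and let $\varphi:\Gamma\to G$ be $L$-isolated. For $1\le k\le m$, put
$$R_k(z)=\frac1n\sum_{l\ne k}\frac{x_lx_l^\top}{z-\mu_l}.$$
For $|z-\mu_k|\le\iota$ and $u,v\in\Gamma$,
$$R_k(z)_{uv}=P(u,v)+O(n^{-\beta}),\qquad\|R_k(z)e_u\|^2=O(n^{0.9}).$$

*Proof.* (i) Put $\Delta=A'-A$ and $z_0=\mu_k+\mathrm i\iota$. We have
$$\|(z_0-A')^{-1}e_u\|^2=|\operatorname{Im}(z_0-A')^{-1}_{uu}|/\iota=O(n^{0.9}).$$
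Since $(A'-\mu_k)x_k=\Delta x_k$, it follows that
$$\|(z_0-A')^{-1}(A'-\mu_k)x_k\|=O(n^{0.45}\|\Delta x_k\|_1)\le n^{0.47}.$$
So the component of $x_k$ with $A'$-eigenvalues outside $[\mu_k-\iota,\mu_k+\iota]$ has norm at most $2n^{0.47}$.

The projections of $x_0,\ldots,x_k$ onto the spectral subspace of $A'$ for $[\mu_k-\iota,\infty)$ are therefore linearly independent. This gives $\mu_k'\ge\mu_k-\iota$, and symmetry gives the other inequality. Under the gap condition, $\mu_k'$ is the only eigenvalue of $A'$ within $\iota$ of $\mu_k$, which proves the last claim.

(ii) The matrices $R_k(z_0)$ and $(z_0-A)^{-1}$ differ entrywise by at most $\|x_k\|_\infty^2/(n\iota)\le n^{-0.1+o(1)}$. For $l\ne k$ we have $|z-\mu_l|\asymp|z_0-\mu_l|$. This gives the norm bound, and also
$$|R_k(z)_{uv}-R_k(z_0)_{uv}|=O\Big(\max_{w\in\{u,v\}}|\operatorname{Im}(z_0-A)^{-1}_{ww}|\Big).$$
Now apply (3), noting that $P$ is real. ∎

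### B. Switchings and Local Structure

A *core* is a pattern $H$ with the following properties:

- It has distinct marked vertices $1,\ldots,p$, at least one in each component.
- It has at most $L_*$ edges and at most $2p$ vertices of degree at most one.
- Either it has no edges, in which case it is *trivial*, or $|V(H)|-|E(H)|\le p-1$.

In each component, $\sum_u(\deg u-2)\le0$. So a core has at most $2p$ vertices of degree at least three, and there are $(\log n)^{O(1)}$ cores up to isomorphism.

Given a radius $L$, an *extension* of $H$ is a pattern $\Gamma$ obtained by hanging finite trees from $H$ and adding tree components with at least one edge. We require $|V(\Gamma)|\le q^{L/4}$. In any $r$-regular graph, an injective map of $H$ extends to a map of $\Gamma$ in exactly
$$\mathsf e(\Gamma)=(rn)^{c(\Gamma)}\prod_{u\notin H}(r-1)_{\deg_\Gamma u-1}\prod_{u\in H}(r-\deg_Hu)_{\deg_\Gamma u-\deg_Hu}$$
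ways. Here $(a)_j$ is the falling factorial, and $c(\Gamma)$ is the number of added components. That number equals the number of added vertices minus the number of added edges.

Let $\mathbb M_\Gamma$ give weight $\mathbb P(G)/(n^p\mathsf e(\Gamma))$ to each pair $(G,\varphi)$ in which $\varphi$ is a map of $\Gamma$ that is injective on $H$. Its marginal on $(G,\varphi|_H)$ is $\mathbb M_H$. We abbreviate $\mathbf x(\varphi(1),\ldots,\varphi(p))$ to $\mathbf x$.

For the trivial core, $\mathbb M_H$ has mass $1-O(1/n)$. By the configuration model, any $e\le L_*$ specified edges are present with probability $O((2r/n)^e)$. Hence
$$\|\mathbb M_H\|=O(n^{-1}(2r)^{L_*})\le n^{-0.9}\quad\text{for nontrivial }H.\tag{5}$$
A core has at most $n^pr^{L_*}$ maps into any $G$. Thus sets of graphs of negligible probability have negligible $\mathbb M_\Gamma$-mass.

**Lemma 2 (Switching).** Let $\Gamma,\Gamma'$ be extensions of $H$ with the same vertices and degrees. Replacing the edges of $\varphi(\Gamma)$ by those of $\varphi(\Gamma')$ is a weight-preserving bijection $(G,\varphi)\mapsto(G',\varphi)$ between $L$-isolated pairs. It preserves $\mathcal T_{L/3}$.

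*Proof.* An isolated image is an induced subgraph, so $G'$ is simple and $r$-regular. The disjoint trees of depth $L$ around the image do not change. So $\varphi$ stays isolated and the operation is reversible. The formula above gives $\mathsf e(\Gamma)=\mathsf e(\Gamma')$.

Balls of radius $L/3$ and cycles of length at most $2L/3+1$ that miss the image are unchanged. Those that meet it lie in a copy of part of the completion, whose only cycles are those of $H$. ∎

**Lemma 3 (Isolation).** Let $15L$ be a radius, let $G\in\mathcal T_{15L}$, and fix a $15L$-isolated map of $H$. Its uniformly random extension to $\Gamma$ is $L$-isolated with probability $1-O(q^{-L/2})$.

*Proof.* Extend uniformly to $\widehat\Gamma$. There are $O(q^{5L/2})$ pairs of vertices within distance $L$ of $\Gamma$. It suffices to prove $\mathbb P(\varphi(u)=\varphi(v))=O(q^{-3L})$ for $u\ne v$.

By hypothesis, we may assume that $u$ lies in an added component or at distance more than $15L$ from $H$. In $G$ we have $N_t\le2$ for $t\le15L$. So a nonbacktracking random walk of such a length $t$ ends at a given vertex with probability $O(q^{-t})$. In particular, $\varphi(u)$ takes each value with probability $O(q^{-15L})$.

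If $d(u,v)\le6L$, a coincidence forces a cycle in the ball of radius $3L$ about $\varphi(u)$. At most $q^{12L}$ vertices have such a ball, which gives the bound.

Now let $d(u,v)>6L$. If an added component contains exactly one of $u,v$, the probability is $1/n$. Otherwise consider the paths to $u$ and $v$ from $H$, or from a root of their common added component. One of these paths ends with $3L$ steps outside the other. Condition on the other path and on all earlier steps, and apply the walk bound with $t=3L$. ∎

For a radius $L$, define the events
$$\mathcal I^\pm=\{\varphi\text{ is }L\text{-isolated},\ G\in\mathcal T_{L/3},\ \operatorname{gap}(G)\ge\varrho\pm n^{-0.85}\}.$$

**Lemma 4 (Comparison).** Let $H$ be trivial, let $15L$ be a radius, and let $\Gamma,\Gamma'$ be as in Lemma 2, possibly equal. The image of $\mathcal I^\pm$ differs from $\{G'\in\mathcal E\}$ by $\mathbb M_{\Gamma'}$-mass $O(n^{-c})$. The constant $c>0$ depends on the radii but not on $\Gamma,\Gamma'$.

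*Proof.* By (2), we may assume that $G'$ lies in all or none of $\mathcal T_{L/3}$, $\mathcal T_{15L}$ and $\mathcal T_{L_*}$. In the second case neither event occurs.

In the first case, the marked tuple is $15L$-isolated except with probability $O(q^{60L}/n)$. By Lemma 3, we may then assume that $\varphi$ is $L$-isolated. Outside negligible mass, both graphs are good, and their gaps differ by at most $2\iota$. The two events now agree unless $G'$ lies in the event of (4). ∎

**Lemma 5 (Existence of cores).** Let $G\in\mathcal T_{L_*}$ and $L=L_*/(30(p+1))$. Every $p$-tuple of distinct vertices is the marked tuple of a $15L$-isolated map of some core.

*Proof.* Start with the tuple and no edges. If the current subgraph is not $15L$-isolated, two distinct nonbacktracking walks that leave it, of lengths between $0$ and $15L$, have the same endpoint. Add these walks.

This adds at most $30L$ edges and at most one leaf. It also lowers $|V|-|E|$, since otherwise only hanging trees would have been added, and walks into hanging trees are determined by their endpoints.

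During the first $p+1$ steps there are at most $L_*$ edges. Each component then has at most one cycle, so $|V|-|E|\ge0$. The process therefore stops within $p$ steps. ∎

**Lemma 6 (Supports).** Let $G\in\mathcal T_{L_*}$, let $g\ne0$ have support $Q$ of bounded size, and put $f=(\lambda-A)g$. Write $A_Q$ for the adjacency matrix of $G[Q]$. Then $\lambda-A_Q$ is invertible and $|\operatorname{supp}f|>|Q|$. Moreover, $\operatorname{supp}f$ contains four vertices at mutual distance at most $2|Q|$.

*Proof.* Let $D$ be the graph formed by the edges meeting $Q$. Treating components separately, we may assume that $D$ is connected. It has at most one cycle, so it can be oriented with out-degrees at most one.

On each edge $u\to v$, use $2y_uy_v\le\sqrt q\,y_u^2+y_v^2/\sqrt q$. This shows that $D$ has spectral radius at most $\lambda$. Since $G[Q]$ is a proper subgraph of $D$, we get $\|A_Q\|<\lambda$. In particular, $f$ is nonzero somewhere on $Q$.

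The inequality $\sum_u(\deg_Du-2)\le0$ shows that $D$ has at least $(r-2)|Q|\ge|Q|$ leaves. They lie outside $Q$, and $f$ is nonzero at each. This gives $|\operatorname{supp}f|>|Q|$, and it gives four vertices when $|Q|\ge3$. When $|Q|=1$ there are $r+1$ vertices.

Let $Q=\{u,v\}$. If $u,v$ have no common neighbor, there are at least four leaves. Otherwise, the values of $f$ at $u$, at $v$ and at a common neighbor are pairwise nonproportional linear forms in $(g_u,g_v)$. At least two of them are nonzero, and there are at least two leaves. Finally, $D$ has diameter at most $2|Q|$. ∎

Thus, on $\mathcal E$, separated tuples of bounded size and all tuples of size at most three are free.

Let $W\subset\mathbb R^p$ be a fixed subspace, whose elements we view as functions on the marked vertices. A core is *$W$-free* if no nonzero $f\in W$ equals $(\lambda-A)g$ with $g$ supported on the vertices of degree $r$ in $H$. By Lemma 6, a core mapped injectively into $G\in\mathcal T_{L_*}$ is $W$-free whenever no element of $W$ is a relation at its marked tuple.

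### C. Low Frequencies

For an oriented edge, put $Y_k(u,v)=x_k(u)-q^{-1/2}x_k(v)$. Suppose that $\operatorname{gap}(G)>0$ and that the oriented edge is uniform. Orthogonality gives, for $1\le k,l\le m$,
$$\mathbb EY_k=0,\qquad\mathbb EY_kY_l=\mathbf 1_{k=l}\Big(1+\frac1q-\frac{2\mu_k}{r\sqrt q}\Big)=\frac{\mathbf 1_{k=l}}{rg_0^2}\big(1+O(n^{-0.6})\big).\tag{6}$$

**Proposition 1.** There is $c_1>0$ such that, for every $p$-tuple $\mathbf v$ of distinct vertices and all $|\xi|\le n^{c_1}$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\mathrm i\langle\xi,\mathbf x(\mathbf v)\rangle}\big]=\mathbb P(\mathcal E)e^{-|\xi|^2/2}+O(n^{-c_1}).$$

*Proof.* Take the trivial core, $L=L_*$ and $\beta=\beta(L/3)$. Choose $h$ so that $K=rq^h$ is of order $\min(n^{\beta/2},q^{L/5})$.

At each marked vertex, hang the full tree of depth $h+1$. It has $K$ last edges $a_ia_i'$, where $a_i'$ is the leaf. For each of these, add a component consisting of one edge $b_ib_i'$. This defines $\Gamma$. Obtain $\Gamma'$ by all the switchings
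$$\{a_ia_i',\ b_i'b_i\}\longrightarrow\{a_ib_i,\ b_i'a_i'\}.\tag{7}$$
By Lemma 4, we may compute the characteristic function in $G'$, with $(G,\varphi)\in\mathcal I^+$. We may also assume that both graphs are good.

Drop the index $k$, and put $\alpha=\langle x,x'\rangle/n$ and $\Delta=A'-A$. The identity $(\mu-A')x=-\Delta x$ gives $\alpha x'=x+R'(\mu)\Delta x$. Apply Lemma 1(ii) in $G'$. For a marked vertex $v$, summing over its own $K$ edges,
$$\alpha x'(v)=x(v)+g_0q^{-h/2}\sum_i\big[Y(b_i,b_i')-Y(a_i',a_i)\big]+O(n^{-\beta/3}).$$
For adjacent $u,u'$, the eigenvalue equation gives
$$\sum_{w\sim u,\ w\ne u'}Y(w,u)=\sqrt q\,Y(u,u')+(\mu-\lambda)x(u),\qquad\sum_{w\sim v}Y(w,v)=\big(g_0^{-1}+\mu-\lambda\big)x(v).$$
Summing over the levels of the tree, we find $g_0q^{-h/2}\sum_iY(a_i',a_i)=x(v)+O(n^{-1/2})$. With Lemma 1(i), this yields
$$x_k'(v)=\pm g_0q^{-h/2}\sum_iY_k(b_i,b_i')+O(n^{-\beta/3}).$$
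The sign depends only on $k$ and is uniform.

Use Lemma 4 again, with $\Gamma'=\Gamma$, to replace $\mathcal I^+$ by $\{G\in\mathcal E\}$. Given $G$, the $pK$ edges $(b_i,b_i')$ are then independent and uniform. Each summand has size at most $K^{-1/2}n^{o(1)}$. By (6), the sums are centered and have covariance $I+O(n^{-0.6})$. For $|\xi|\le K^{1/10}$, Taylor's formula gives the characteristic function $e^{-|\xi|^2/2}+O(K^{-1/10})$. ∎

### D. High Frequencies

Let $\Phi$ be a function of a $K\times J$ array $s=(s_{ij})$. Its *mixed difference* is
$$\mathcal D\Phi(s,s')=\sum_{S\subset[J]}(-1)^{|S|}\Phi(s^S),$$
where $s^S$ takes the columns in $S$ from $s'$ and the others from $s$. This operator annihilates every monomial that misses a column.

**Lemma 7 (Decoupling).** Let $J\ge2$ and $\rho=8JK$. Let $\Phi$ be holomorphic near the closed polydisc of radius $\rho$ and real on $\{0,1\}^{K\times J}$. Suppose that for some real $\omega_1,\ldots,\omega_K$,
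$$\mathcal D\Phi(s,s')=\sum_i\omega_i\prod_j(s_{ij}-s_{ij}')+\mathcal R(s,s'),$$
with $|\mathcal R|\le1$ when all $|s_{ij}|,|s_{ij}'|\le\rho$. Then, for uniform $s\in\{0,1\}^{K\times J}$,
$$|\mathbb Ee^{\mathrm i\Phi(s)}|^{2^J}\le2e\prod_i\chi_i,\qquad\chi_i=1-2^{-J}(1-\cos\omega_i).$$

*Proof.* Apply Cauchy–Schwarz once for each column. This gives $|\mathbb Ee^{\mathrm i\Phi}|^{2^J}\le\mathbb Ee^{\mathrm i\mathcal D\Phi(s,s')}$, where $s'$ is an independent copy of $s$.

Expand $e^{\mathrm i\mathcal R}$ as a power series. By Cauchy's estimate, a monomial of degree $d$ has coefficient at most $e\rho^{-d}$ in modulus. Such a monomial involves at most $d$ rows. Every other row $i$ contributes the independent factor $\chi_i\ge1/2$. The expectation is therefore at most
$$e(1-2/\rho)^{-2JK}\prod_i\chi_i\le2e\prod_i\chi_i.\qquad∎$$

**Proposition 2.** Fix a subspace $W\subset\mathbb R^p$, a radius $L$, and constants $0<\varepsilon<1\le C$. Every $W$-free core $H$ has a family of extensions $\Gamma_s$, indexed by binary strings $s$ and sharing their vertices and degrees, with the following property.

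Take $(G,\varphi)$ from $\mathbb M_{\Gamma_0}$ restricted to $\mathcal I^\pm$, take $s$ uniform, and let $G_s$ be the switched graph. Let $\nu^\pm$ be the resulting distribution of $\mathbf x$ in $G_s$. Then the Fourier transform $\widehat{\nu^\pm}(\xi)$ is negligible, uniformly over $H$ and over $\xi=(\xi_1,\ldots,\xi_m)\in W^m$ with $n^\varepsilon\le|\xi|\le n^C$.

*Proof.* Put $\beta=\beta(L/3)$ and $J=\lceil2C/\beta\rceil$. Choose a constant $\delta>0$ with $\delta\le\varepsilon/(20J^2)$ and $n^\delta\le q^{L/5}$. Let $K=n^\delta$.

**Step 1: The chains.** Call $o\in H$ *exposed* if $\deg_Ho<r$. From each exposed vertex, hang a tree whose leaves all have depth $h$, where $q^h=n^{\delta+o(1)}$. The tree has $K$ leaves for each integer $1\le\ell\le\beta\log_qn$.

From a leaf assigned to $\ell$, continue with a path of length $J(\ell+1)$, and mark every $(\ell+1)$st edge. The $K$ paths for a given pair $(o,\ell)$ form a *family*. On its $i$th path, call the marked edges $a_{ij}a_{ij}'$, $j=1,\ldots,J$, ordered and oriented away from $H$. We call $j$ the *level*.

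Give each marked edge its own added component $b_{ij}b_{ij}'$ and its own bit. The pattern $\Gamma_s$ is obtained by performing (7) wherever the bit is one. Each $\Gamma_s$ is an extension of $H$ with $n^{\delta+o(1)}$ vertices.

**Step 2: Choosing a family.** Let $f\in W$, and consider $Pf$ on $\widehat H$. By (1), its value at depth $t$ in the tree hanging from $o$ is $q^{-t/2}(Pf)(o)$. Let $g$ be the restriction of $Pf$ to the vertices of degree $r$ in $H$. Since $(\lambda-A)Pf=f$,
$$\|f-(\lambda-A)g\|_\infty\le2r\max_{o\text{ exposed}}|(Pf)(o)|.$$
The marked vertices and the edges at vertices of degree $r$ form one of finitely many configurations. Since $H$ is $W$-free, the left side is at least a constant times $|f|$, uniformly in $H$.

We can therefore choose an exposed $o$ for which $\kappa=((P\xi_k)(o))_{k\le m}$ satisfies $|\kappa|\asymp|\xi|$. Choose $\ell$ so that $\theta=q^{-\ell/2}$ satisfies
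$$|\kappa|q^{-h/2}\theta^J\asymp n^{-\delta/4}.\tag{8}$$
Then
$$|\xi|\theta^J=n^{\delta/4+o(1)},\qquad n^{-\beta/2}\le\theta\le n^{-10J\delta},\tag{9}$$
so the family $(o,\ell)$ exists.

Fix the bits of all other families, and perform those switchings. Call the resulting pattern $\Gamma^*$, and from now on write $G$ for the resulting graph. By Lemma 2, the law of $(G,\varphi)$ is dominated by $\mathbb M_{\Gamma^*}$. By Lemma 1, outside negligible mass, $G$ is $L/3$-good and has gap at least $n^{-0.75}$.

Fix such a pair. The remaining bits $s=(s_{ij})$ are still uniform. The eigenvector signs are uniform as well, so we may align the signs in $G_s$ with those in $G$.

**Step 3: A holomorphic formula for the eigenvectors.** Fix $k\le m$, and write $x,\mu,R$ for $x_k,\mu_k,R_k$. The switching $(i,j)$ adds $-U_{ij}\sigma U_{ij}^\top$ to $A$, where
$$U_{ij}=\big[e_{a_{ij}}-e_{b'_{ij}},\ \ e_{a'_{ij}}-e_{b_{ij}}\big],\qquad\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
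Let $U$ be the concatenation of the $U_{ij}$. Put $\mathbf u=(1,q^{-1/2})^\top$, $\mathbf w=(q^{-1/2},1)^\top$, and
$$B_0=2g_0\begin{pmatrix}1&q^{-1/2}\\q^{-1/2}&1\end{pmatrix},\qquad T=-(\sigma+B_0)^{-1}=\frac1{q-1}\begin{pmatrix}\lambda&-r\\-r&\lambda\end{pmatrix}.$$
For $|z-\mu|\le\iota$, Lemma 1(ii), (1) and (9) give the entrywise estimates
$$M(z):=U^\top R(z)U-\operatorname{diag}(B_0)=M^0+O(\theta^2),\tag{10}$$
$$\xi_k^\top R(z)U_{ij}=\mathbf 1_{j=1}\,\kappa_kq^{-h/2}\theta\,\mathbf u^\top+O(|\xi|\theta^2).\tag{11}$$
Here $M^0$ is symmetric, its block in position $((i,j),(i,j+1))$ is $g_0\theta\,\mathbf w\mathbf u^\top$, and all blocks other than these and their transposes vanish. Indeed, every nonbacktracking walk not included in these main terms has length at least $2\ell$.

Now let the $s_{ij}$ be complex with $|s_{ij}|\le\Lambda:=\theta^{-1}n^{-3\delta}$. Put $S=\operatorname{diag}(s_{ij}T)$. The matrices $SM(z)$ and $SM^0$ have absolute row sums $O(n^{-3\delta})$. So we may define
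$$t(s,z)=(I-SM(z))^{-1}SU^\top x,\qquad t^0(s)=(I-SM^0)^{-1}SU^\top x.$$
Since $t-t^0=(I-SM^0)^{-1}S(M-M^0)t$, we have
$$\|t\|_\infty,\ \|t^0\|_\infty\le\Lambda n^{o(1)},\qquad\|t-t^0\|_\infty\le n^{-5\delta+o(1)}.\tag{12}$$
In particular, $|x^\top Ut|/n\le n^{-0.99}$. By Rouché's theorem, the equation
$$z=\mu+x^\top Ut(s,z)/n$$
has exactly one root $z(s)$ in $|z-\mu|<\iota$. It is simple, and hence holomorphic in $s$. At this root, set $y(s)=x+R(z)Ut$. Then
$$(z-A)y=(z-\mu)x+(I-xx^\top/n)Ut=Ut.$$

Suppose that $s$ is binary. If $s_{ij}=0$, then $t_{ij}=0$. If $s_{ij}=1$, then $t_{ij}=T(U_{ij}^\top y-B_0t_{ij})$, which says $t_{ij}=-\sigma U_{ij}^\top y$. Thus $Ut=(A_s-A)y$, where $A_s$ is the adjacency matrix of $G_s$, and so $A_sy=zy$.

Since $x^\top y=n$, the vector $y$ is nonzero. Hence $z$ and $y$ are real. Outside negligible mass, $G_s$ is good, and then Lemma 1(i) shows that $z$ is its simple eigenvalue $\mu_k(G_s)$.

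For complex $s$, Lemma 1(ii), (9) and (12) give
$$y^\top y/n=1+O(\theta^{-2}n^{-0.1})=1+O(\theta^2).$$
Restore the index $k$, and define
$$\Phi(s)=\sum_k\frac{\xi_k^\top y_k(s)}{(y_k^\top y_k/n)^{1/2}},\qquad\Phi^0(s)=q^{-h/2}\theta\sum_{k,i}\kappa_k\,\mathbf u^\top t^0_{k,i1}(s).$$
The function $\Phi$ is holomorphic and is real for binary $s$. Outside negligible mass, it equals $\langle\xi,\mathbf x\rangle$ in $G_s$. By (11) and (12), on the polydisc of radius $\Lambda$,
$$\Phi(s)=\Phi(0)+\Phi^0(s)+O(|\xi|\theta).\tag{13}$$

**Step 4: The mixed difference.** We check the hypothesis of Lemma 7 with $\rho=8JK$, which is much smaller than $\Lambda$.

The mixed difference of the error in (13) is holomorphic and is $O(|\xi|\theta)$ on the polydisc of radius $\Lambda$. It has no terms of degree below $J$. By the Schwarz lemma along complex lines through the origin, on the polydisc of radius $\rho$ it is
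$$O\big(|\xi|\theta(\rho/\Lambda)^J\big)\le\theta n^{(4J+1)\delta}=o(1).$$

Next expand $t^0=\sum_{d\ge1}(SM^0)^{d-1}SU^\top x$. The degree-$d$ part of $\Phi^0$ is a sum over nearest-neighbor walks with $d$ vertices on the levels of one chain, starting at level one. On the polydisc of radius $\rho$, the terms with $d>J$ total at most
$$|\xi|Kn^{o(1)}(\rho\theta)^{J+1}\le\theta n^{(J+3)\delta}=o(1).$$

Among the walks with $d\le J$, only $1,2,\ldots,J$ visits every level. All the others are annihilated by $\mathcal D$. From $T\mathbf u=(q^{-1/2},-1)^\top$ we get
$$g_0\,\mathbf u^\top T\mathbf w=-q^{-1/2},\qquad\mathbf u^\top TU_{ij}^\top x_k=Y_k(b_{ij},b'_{ij})-Y_k(a'_{ij},a_{ij}).$$
The remaining walk on chain $i$ therefore contributes $\omega_i\prod_js_{ij}$, where
$$\omega_i=(-q^{-1/2})^{J-1}q^{-h/2}\theta^J\sum_k\kappa_k\big[Y_k(b_{iJ},b'_{iJ})-Y_k(a'_{iJ},a_{iJ})\big].$$
By (8), $|\omega_i|\le n^{-\delta/4+o(1)}$. Lemma 7 now gives, for a constant $c>0$,
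$$|\mathbb E_se^{\mathrm i\Phi(s)}|\le2\prod_i(1-c\omega_i^2).\tag{14}$$

**Step 5: Averaging.** The right side of (14) is nonnegative. We may therefore integrate it against $\mathbb M_{\Gamma^*}$ over all pairs in which $G$ is good and has gap at least $n^{-0.75}$, without the isolation condition.

Given $G$, the signs and the rest of $\varphi$, the edges $(b_{iJ},b'_{iJ})$ are independent and uniform. So the $\omega_i$ are independent. By (6) and (8), $\mathbb E\omega_i^2\ge\operatorname{Var}\omega_i\ge c'n^{-\delta/2}$. The integral is at most $2\exp(-cc'n^{\delta/2})$, which is negligible. ∎

### E. Proof of Theorem 1

**Fourier inversion.** Let $\pi$ be the orthogonal projection onto $W^m$. Let $B\subset W^m$ be a box, in fixed orthonormal coordinates, with sides at least $n^{-C}$. Apply Proposition 2 with $C+2$ in place of $C$.

Convolve $\pi_*\nu^\pm$ with a smooth compactly supported probability density rescaled to width $n^{-C-1}$. The Fourier transform of this kernel has negligible integral over $|\xi|>n^{C+2}$. So only frequencies $|\xi|\le n^\varepsilon$ contribute more than a negligible amount to the smoothed density.

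The mass $\nu^\pm(\pi^{-1}B)$ lies between the smoothed masses of an inner and an outer box, each of volume $(1+O(1/n))|B|$. Using (5), we obtain
$$\nu^\pm(\pi^{-1}B)=\begin{cases}O(n^{\varepsilon mp}|B|),&H\text{ trivial},\\O(n^{\varepsilon mp-0.9}|B|),&H\text{ nontrivial}.\end{cases}\tag{15}$$

Now let $H$ be trivial, let $W=\mathbb R^p$, and let $15L$ be a radius. Lemma 4 and Proposition 1 give $c_2\in(0,1/2)$ such that
$$\widehat{\nu^\pm}(\xi)=\mathbb P(\mathcal E)e^{-|\xi|^2/2}+O(n^{-c_2})\qquad\text{for }|\xi|\le n^{c_2}.$$
The constant $c_2$ does not depend on $\varepsilon$, so we may take $\varepsilon=c_2/(2mp)$. The smoothed density is then uniformly within $O(n^{-c_2/2})$ of $\mathbb P(\mathcal E)$ times the Gaussian density. Hence
$$\nu^\pm(B)=\mathbb P(\mathcal E)\gamma(B)+O(n^{-c_2/2}|B|).\tag{16}$$

**Upper bound.** Take $L=L_*/(30(p+1))$. We claim that for every $W$-free core $H$, up to a negligible additive error,
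$$\mathbb M_H\big(\mathcal E,\ \varphi\text{ is }15L\text{-isolated},\ \pi\mathbf x\in B\big)\le\big(1+O(q^{-L/2})\big)\,\nu^-(\pi^{-1}B).\tag{17}$$
To see this, fix $s$ and extend $\varphi$ uniformly to $\Gamma_s$. For each pair counted on the left, Lemma 3 shows that the extension is $L$-isolated with probability $1-O(q^{-L/2})$. Switch from $\Gamma_s$ to $\Gamma_0$. By Lemmas 1 and 2, the result lies in $\mathcal I^-$ outside negligible mass. Averaging over $s$ proves (17).

By Lemmas 5 and 6, on $\mathcal E$ every free tuple is the marked tuple of a $15L$-isolated $\mathbb R^p$-free core. Sum (17) over these $(\log n)^{O(1)}$ cores, using (16) for the trivial core and (15) for the others. By relabeling symmetry and $\gamma(B)\le|B|$,
$$\mathbb P(\mathcal E,\ \mathbf v\text{ is free},\ \mathbf x(\mathbf v)\in B)\le\mathbb P(\mathcal E)\gamma(B)+O(n^{-c}|B|).$$

**Lower bound.** Take the trivial core and $L=3L_*$. If $(G,\varphi)\in\mathcal I^+$, then $G_s\in\mathcal T_{L_*}$ and the marked tuple is separated in $G_s$. By Lemma 1, $G_s\in\mathcal E$ outside negligible mass. By Lemma 2, the law of $(G_s,\varphi|_H)$ is dominated by $\mathbb M_H$. So, up to a negligible error,
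$$\mathbb P(\mathcal E,\ \mathbf v\text{ is separated},\ \mathbf x(\mathbf v)\in B)\ge\nu^+(B).$$
Apply (16). Separated tuples are free on $\mathcal E$, so the two bounds prove both forms of the theorem. ∎

### F. Proofs for Node Localization

#### 1) Proof of Theorem 2

The one-dimensional cell $I_j=\{y:j\eta\le y^2<(j+1)\eta\}$ has length $2\sqrt\eta(\sqrt{j+1}-\sqrt j)$. The density of a squared Gaussian is $e^{-t/2}/\sqrt{2\pi t}$. It follows that $\sum_j\gamma(I_j)^2\sim\frac\eta{2\pi}\log\frac1\eta$ as $\eta\to0$.

On $\mathcal E$, only the product cells $Q$ that meet $[-\log^{151}n,\log^{151}n]^m$ can be occupied. All sums below run over these cells. For $\eta\ge n^{-C}$, each is a union of boundedly many boxes with sides at least $n^{-C-1}$, and
$$|Q|\le(2\sqrt\eta)^m,\qquad\sum_Q|Q|^2=O\big((\eta\log n)^m\big).\tag{18}$$

Suppose first that $0<\tau<\infty$. Then
$$n^2\sum_Q\gamma(Q)^2\to2\tau,\qquad n^2\sum_Q|Q|^2=O(1),\qquad n^j\sum_Q|Q|^j\to0\quad(j\ge3).$$
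Fix a partition of $[p]$ into blocks of size at least two. On $\mathcal E$, count the free $p$-tuples whose code is constant on each block. By Theorem 1, the expected count tends to $(2\tau)^{p/2}$ if all blocks are pairs, and to zero otherwise. The same holds for separated tuples.

Let $\mathcal N$ be the number of unordered colliding pairs. Let $\mathcal N_j$ count ordered lists of $j$ disjoint colliding pairs whose $2j$ endpoints are separated. Set these counts to zero outside $\mathcal E$, and put $\mathcal N_0=1$.

The product $\mathcal N_j(\mathcal N-j)$ counts such lists together with one further colliding pair. No four of the vertices involved are at bounded mutual distance, so they form a free tuple by Lemma 6. Therefore
$$\mathbb E\mathcal N_j\to\tau^j,\qquad\mathbb E[\mathcal N_j(\mathcal N-j)]\to\tau^{j+1}.\tag{19}$$

The nonnegative integers $\mathcal N-\mathcal N_1$ and $\mathcal N_1(\mathcal N-1)-\mathcal N_2$ thus have means tending to zero. So the event $\mathcal S$ that all counted pairs are disjoint, with separated endpoints, has probability tending to one. On $\mathcal S$ we have $\mathcal N_j=(\mathcal N)_j$. For any fixed $M>j$, (19) gives
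$$\mathbb E[\mathcal N_j\mathbf 1_{\mathcal S^c}]\le M^j\,\mathbb P(\mathcal S^c)+O(1/(M-j)).$$
Letting $n\to\infty$ and then $M\to\infty$ shows that the factorial moments of $\mathcal N\mathbf 1_{\mathcal S}$ tend to $\tau^j$. This proves the Poisson limit.

Finally, every collision at resolution $\eta$ is a collision at resolution $2\eta$. If $\tau=0$, multiply $\eta_n$ by a power of two so that the parameter stays between two arbitrarily small positive constants. If $\tau=\infty$, divide by a power of two so that it stays between two arbitrarily large constants. Applying the Poisson limit along subsequences gives both cases. ∎

#### 2) Proof of Corollary 1

(a) Let $n\eta^m\to0$. Anchors only refine the code, so it suffices to treat $Z_{m,\eta}$. By repeatedly doubling $\eta$, we may assume $\eta\ge n^{-2}$. Fix $\varepsilon>0$.

By Theorem 1 with $p=1$, the expected fraction of nodes with some $|x_k(v)|<\varepsilon$ is $O(\varepsilon)+o(1)$. Every other node lies in a cell of volume $O_\varepsilon(\eta^m)$. By Theorem 1 with $p=2$, on $\mathcal E$ the expected fraction of nodes that collide in such cells is $O_\varepsilon(n\eta^m)=o(1)$. Let $\varepsilon\to0$.

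The converse is the counting argument of [1]. At most $mn/M$ nodes have some $x_k(v)^2>M$. The others have at most $(M/\eta+1)^m=o(n)$ codes when $n\eta^m\to\infty$. Let $M\to\infty$.

(b) Such a pair occupies cells whose indices differ by at most three in each coordinate. By Theorem 1, Cauchy–Schwarz and (18), the expected fraction on $\mathcal E$ is
$$O\Big(\sum_Q\gamma(Q)^2+n^{-c}\sum_Q|Q|^2\Big)=O\big((\eta\log(e/\eta))^m\big).$$
Apply Markov's inequality. ∎

### G. Proofs for Linear Relations and Reconstruction

#### 1) Proof of Theorem 3

We use induction on $p$, proving the statement for all finite $\Sigma$ at each stage. It suffices to treat vectors with exactly $p$ nonzero entries. Fix $k$ and one of the finitely many coefficient lists $f^0\in(\Sigma\setminus\{0\})^p$. Put $W=\mathbb Rf^0$, and for a tuple $\mathbf v$ put $f=\sum_if^0_ie_{v_i}$.

Suppose first that $f$ is not a relation. On $\mathcal E$, the core given by Lemma 5 is then $W$-free. The inequality $|\langle f,x_k\rangle|<n^{-p-\varepsilon}$ places $\pi\mathbf x$ in a fixed box of volume $n^{-p-\varepsilon+o(1)}$. Apply (17) and (15), with $\varepsilon/(2mp)$ in place of $\varepsilon$ in (15); we may assume $\varepsilon<1$. Summing over cores, the expected number of such tuples on $\mathcal E$ is at most $n^{-\varepsilon/2+o(1)}$. This settles the case $p=1$, where there are no relations.

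Now let $f=(\lambda-A)g$, where $Q=\operatorname{supp}g$ has at most $p-1$ elements. By Lemma 6, $g|_Q=(\lambda-A_Q)^{-1}f|_Q$. The entries of $g$ therefore lie in a finite set that depends only on $r,p,\Sigma$.

By edge universality, $|\lambda-\mu_k|\ge n^{-0.7}$ with high probability. By induction, with high probability and for all such $f$,
$$|\langle f,x_k\rangle|=|\lambda-\mu_k|\,|\langle g,x_k\rangle|\ge n^{-0.7}\,n^{-(p-1)-\varepsilon}\ge n^{-p-\varepsilon}.\qquad∎$$

#### 2) Proof of Corollary 2

Put $\hat x(v)=\sqrt{\eta Z_{1,\eta}(v)}$ and $\hat\mu=\eta\lfloor\mu_1/\eta\rfloor$. By Theorem 3, with high probability $|x_1(v)|\ge n^{-1.1}$ for all $v$. Then
$$0\le|x_1(v)|-\hat x(v)\le\eta/|x_1(v)|\le n^{-2r-0.9}.$$

For each vertex $v$, the algorithm accepts an $r$-set $Q\subset V$ if some signs $\epsilon_w\in\{\pm1\}$ satisfy
$$\Big|\hat\mu\hat x(v)-\sum_{w\in Q}\epsilon_w\hat x(w)\Big|\le n^{-2r-1/2}.$$
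This takes $O(n^{r+1})$ operations in total, at a precision of $O(\log n)$ bits.

Let $N(v)$ be the neighborhood of $v$. By the eigenvalue equation, the expression inside the absolute value equals $\langle f,x_1\rangle+O(n^{-2r-0.9})$, where
$$f=\operatorname{sgn}(x_1(v))\,\mathbf 1_{N(v)}-\sum_{w\in Q}\epsilon_w\operatorname{sgn}(x_1(w))\,e_w.$$
If $Q=N(v)$, some choice of signs gives $f=0$, so $Q$ is accepted. If $Q\ne N(v)$, then $f$ is nonzero and has at most $2r$ nonzero entries, all in $\{\pm1,\pm2\}$. Theorem 3 gives $|\langle f,x_1\rangle|\ge n^{-2r-0.1}$ simultaneously for all such $f$, so $Q$ is rejected. The algorithm therefore returns exactly $N(v)$ for every $v$. ∎
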